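# COVERING CODES AND THE COST OF GLOBAL OPTIMIZATION ON A BOX UNDER A DIAGONAL HESSIAN BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the function values needed to minimize $f$ on $[0,1]^n$ to accuracy $\varepsilon$ when the only prior information is $f''_{s_is_i}\le K$. As $n\to\infty$ and $\varepsilon/(nK)\to0$, the optimal deterministic worst-case cost is $(\beta+o(1))^n\,(nK/4\pi e\varepsilon)^{n/2}$, for a universal constant with $\sqrt2\le\beta<1.488$. Random search succeeds with $1$ in place of $\beta$. Branch and bound based on vertex values and a fixed $K$ needs at least $\sqrt{\pi e/2}=2.066\ldots$, whatever its branching rule. The constant $\beta$ also gives the optimal cost on each individual function, provided that $K$ is large compared with the function's own diagonal bound and with the squared Lipschitz constant of $\sqrt{f-\min f}$. A new branch and bound algorithm attains this cost up to a factor $(1+o(1))^n$.

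**AMS Subject Classification:** 90C26, 90C56, 65Y20, 94B75

**Key Words:** global optimization, edge-concave function, covering code, Brownian range, branch and bound

## 1. Introduction

Our subject is the number of function values needed to solve

$$(P)\qquad f^*:=\min\{f(s):s\in H\},\qquad H=[0,1]^n .$$

For a box $T$, let $\mathcal F_K(T)$ consist of the continuous functions $f$ on $T$ for which $f(s)-\frac K2|s|^2$ is concave in each variable separately. For $C^2$ functions this means $f''_{s_is_i}\le K$ for all $i$. A *method* is a deterministic algorithm that is given $K>0$ and $\varepsilon>0$, evaluates $f$ at finitely many adaptively chosen points, and returns one of them. The returned point must satisfy $f\le f^*+\varepsilon$ whenever $f\in\mathcal F_K(H)$.

Ouanes [14] bounds $f$ from below on $T=\prod[s_i^0,s_i^1]$ by

$$\varphi_T(s)=L_Tf(s)-\frac K2\sum_{i=1}^n(s_i-s_i^0)(s_i^1-s_i),$$

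where $L_Tf$ is the multilinear interpolant at the vertices. He measures the resulting algorithm by its number of evaluations. Mixed derivatives serve only to make $\varphi_T$ convex, and the inequality $\varphi_T\le f$ holds on all of $\mathcal F_K(T)$. The same class underlies the edge-concave underestimator of Hasan [8] and the black-box algorithm of Bajaj and Hasan [2]. A recent third-order variant, which needs derivatives, is given in [11].

The function $\varphi_T$ itself lies in $\mathcal F_K(T)$ and has the same vertex values as $f$. Hence no valid bound computed from these values and $K$ exceeds $\min_T\varphi_T$. We speak of a *vertex method* if, at termination, $H$ is partitioned into boxes $T$ whose vertices have been evaluated and which satisfy $\min_T\varphi_T\ge f^*-\varepsilon$. The branching rule is arbitrary, but $K$ is fixed. We ask how far vertex methods are from the best possible method.

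Put

$$\Delta(s)=f(s)-f^*+\varepsilon,\qquad J(f,\varepsilon)=\int_H\Big(\frac{nK}{4\pi e\,\Delta(s)}\Big)^{n/2}ds,\qquad J_0=\Big(\frac{nK}{4\pi e\,\varepsilon}\Big)^{n/2}.$$

Call $f$ *$\eta$-regular* if $f\in\mathcal F_{\eta K}(H)$ and $\sqrt{f-f^*}$ is Lipschitz with constant $\sqrt{\eta K}$ in the Euclidean norm. For example, suppose that $f\in C^2(\mathbb R^n)$ has Hessian $\preceq\Lambda I$ and attains its minimum over $\mathbb R^n$ in $H$. Then $|\nabla f|^2\le2\Lambda(f-f^*)$, so $f$ is $\eta$-regular once $K\ge\Lambda/\eta$.

We prove that there is a constant $\beta\in[\sqrt2,\,1.488)$ with the following property. For every $\delta\in(0,1)$, if $n$ is large enough and $\eta$ and $\varepsilon/(nK)$ are small enough, in terms of $\delta$ alone, then:

* The optimal worst-case cost on $\mathcal F_K(H)$ lies between $\beta^nJ_0$ and $(\beta+\delta)^nJ_0$.
* For every $f\in\mathcal F_K(H)$, random search meets an $\varepsilon$-optimal point within $(1+\delta)^nJ_0$ trials on average.
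* On each $\eta$-regular $f$, every method uses at least $(\beta-\delta)^nJ(f,\varepsilon)$ values, and one method, independent of $f$, uses at most $(\beta+\delta)^nJ(f,\varepsilon)$.
* On each $\eta$-regular $f$, every vertex method uses at least $(\sqrt{\pi e/2}-\delta)^nJ(f,\varepsilon)$ values.

In this regime, therefore, all vertex methods lose a factor of at least $1.38^n$. Also, guaranteeing an $\varepsilon$-optimal point is exponentially more expensive than finding one with high probability.

The closest complexity results that we know do not resolve such factors. Krieg [9] places the cost between $(c\sqrt{n/\varepsilon})^n$ and $(C\sqrt{n/\varepsilon})^n$ when all derivatives up to order two are bounded by one, and his upper bound uses regular grids. Integrals like $J$ govern certified Lipschitz optimization [7, 1, 17], with constants depending on the dimension. Dym [6] avoids vertices by assuming a bound on the whole Hessian. Krieg [10] constructs convex symmetric classes on which randomization helps.

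Several of our tools are borrowed. Stacking binary codes at dyadic scales is Construction C of Leech and Sloane [12]. Envelopes defined by splitting along the axes belong to the theory of separate convexity [13], and their analogue without restricted directions is dual quantization [15]. The range and variance of a martingale are compared in [5]. Covering by random translates and then filling the holes is due to Rogers [16].

Section 2 bounds $\beta$ and proves the worst-case results and the lower bounds. Section 3 gives the algorithm, and Section 4 contains examples.

## 2. Main Results

Multiplying $f,\varepsilon,K$ by $2/K$, we assume in Sections 2 and 3 that $K=2$. We write

$$\rho(t)=\Big(\frac{n}{2\pi e\,t}\Big)^{n/2},\qquad\text{so that}\qquad J(f,\varepsilon)=\int_H\rho(\Delta),\quad J_0=\rho(\varepsilon).$$

For $f\in\mathcal F_2(T)$ and $a,b>0$, separate concavity gives

$$\frac b{a+b}f(s-ae_i)+\frac a{a+b}f(s+be_i)\le f(s)+ab \tag{2.1}$$

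whenever the three points lie in $T$. The *gap* of a finite nonempty set $P\subset T$ is

$$g(P)=\sup_{f\in\mathcal F_2(T)}\Big(\min_Pf-\min_Tf\Big).$$

We shall use four elementary facts.

* The supremum may be restricted to functions vanishing on $P$: replace $f$ by $\min\{0,f-\min_Pf\}$.
* Dilating $T$ and $P$ by $\ell$ multiplies the gap by $\ell^2$.
* We have $g(P\times Q)\le g(P)+g(Q)$: treat one group of variables after the other.
* By (2.1), a regular grid of mesh $h$ containing the vertices of $T$ has gap at most $nh^2/4$.

Define

$$\beta=\inf\Big\{|P|^{1/n}\sqrt{2\pi e\,g(P)/n}\ :\ n\ge1,\ P\subset[0,1]^n\text{ finite and nonempty}\Big\}.$$

By scaling, every set $P$ of gap at most $t$ in a cube $T\subset\mathbb R^n$ satisfies

$$|P|\ge\beta^n\rho(t)\operatorname{vol}T. \tag{2.2}$$

Regular grids give $\beta\le\sqrt{\pi e/2}$. To improve on them, we use the fact that both neighbours of an integer have the same parity. Inequality (2.1) does not say which neighbour is better, but it lets us change the parity of any coordinate we choose.

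For $v\in\mathbb R^n$ and $d>0$ let

$$G(v,d)=\prod_{i=1}^n\Big(\{0,1\}\cup\big((v_i+d\mathbb Z)\cap[0,1]\big)\Big).$$

A code $C\subset\{0,1\}^n$ has *covering radius* at most $r$ if every binary word differs from some word of $C$ in at most $r$ places.

**Lemma 2.1.** *Let $C$ have covering radius at most $r$, and let $f\in\mathcal F_2(H)$. For each $s\in G(v,d)$ there are $c\in C$ and $s'\in G(v+dc,2d)$ with $f(s')\le f(s)+rd^2$.*

*Proof.* Write $s_i=v_i+dz_i$ with $z_i\in\mathbb Z$ if $0<s_i<1$, and put $z_i=0$ otherwise. Choose $c\in C$ with $c_i\equiv z_i\pmod2$ for all but at most $r$ indices. For each exceptional index with $0<s_i<1$ in turn, replace $s_i$ by whichever of $\max\{0,s_i-d\}$ and $\min\{1,s_i+d\}$ gives the smaller value of $f$. By (2.1), each replacement increases $f$ by at most $d^2$. The final point lies in $G(v+dc,2d)$. □

**Theorem 2.2.** *i) $\beta<1.488$.*

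*ii) $\beta\ge\sqrt2$.*

*Proof.* i) Let $M\ge1$ be an integer, and let $C_1,\dots,C_m$ have covering radii at most $r_1,\dots,r_m$. Put

$$P=\bigcup_{c_1\in C_1,\dots,c_m\in C_m}G\Big(\frac1M\sum_{j=1}^m2^{-j}c_j,\ \frac1M\Big).$$

Start at the best point of the regular grid $G(0,2^{-m}/M)$, and apply Lemma 2.1 with $C_j$ and $d=2^{-j}/M$ for $j=m,\dots,1$. This yields

$$g(P)\le\frac1{M^2}\Big(\frac n{4^{m+1}}+\sum_{j=1}^m\frac{r_j}{4^j}\Big),\qquad |P|\le(M+2)^n\prod_{j=1}^m|C_j|. \tag{2.3}$$

For $0<\alpha\le\frac12$ there are codes of covering radius at most $\alpha n$ and size at most $e^{n(I(\alpha)+o(1))}$, where

$$I(\alpha)=\ln2+\alpha\ln\alpha+(1-\alpha)\ln(1-\alpha).$$

We recall the standard argument [3]. A Hamming ball of radius $\alpha n$ has $V=2^ne^{-n(I(\alpha)+o(1))}$ elements. A given word is missed by $\lceil n2^n/V\rceil$ independent random balls with probability at most $e^{-n}<2^{-n}$, so some choice of balls covers all words.

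Use such codes in (2.3) with $r_j=\alpha_jn$. Letting $n\to\infty$ and then $M,m\to\infty$, we obtain

$$\beta^2\le2\pi e\Big(\sum_{j\ge1}4^{-j}\alpha_j\Big)\exp\Big(2\sum_{j\ge1}I(\alpha_j)\Big).$$

Take $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(0.004,\,0.2,\,0.41,\,0.48)$ and $\alpha_j=\frac12$ for $j\ge5$. The two sums are less than $0.022433$ and $0.87691$, respectively. Hence $\beta^2<2.2134<1.488^2$.

ii) Let $P\subset H$ be finite and nonempty. We construct a function that vanishes on $P$ and estimate its mean.

*The function.* A *split* replaces a point $s\in\mathbb R^n$ by $s-ae_i$ or $s+be_i$, with the probabilities in (2.1). A *rounding* of $x$ is a random point $Y$ obtained from $x$ by a finite, possibly empty, tree of splits. The choice of $i,a,b$ and the decision to stop may depend on earlier outcomes. For $A>0$ put

$$U(x)=\inf_Y\ \mathbb E\big[\,|Y-x|^2+A\,\mathbf 1_{\{Y\notin P\}}\big],$$

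where $Y$ runs over the roundings of $x$. Then $0\le U\le A$, and $U=0$ on $P$. Since $\mathbb EY=x$,

$$U(x)+|x|^2=\inf_Y\mathbb E\big[\,|Y|^2+A\,\mathbf 1_{\{Y\notin P\}}\big].$$

A split followed by roundings of its two outcomes is again a rounding. Therefore $U(x)+|x|^2$ is convex in each variable. Being locally bounded, it is locally Lipschitz. Thus $-U\in\mathcal F_2(H)$, and

$$g(P)\ge\int_HU(x)\,dx. \tag{2.4}$$

*A common realization of all roundings.* Let $B_1,\dots,B_n$ be independent standard Brownian motions starting at $0$, each with its own clock. Perform a split in direction $i$ by running $B_i$ from its current time until it has moved by $-a$ or $b$. By the strong Markov property, after each split the unused increments are independent Brownian motions, independent of the past. The splits therefore have the required probabilities.

Any rounding is thus realized as $Y_i=x_i+B_i(T_i)$, where $T_i$ is the final reading of clock $i$. Moreover,

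$$\mathbb ET_i=\mathbb E(Y_i-x_i)^2,$$

because the expected duration and the variance of a split both equal $ab$. Given the whole paths $B_j$, $j\ne i$, the event $\{T_i\le t\}$ is decided by $B_i$ on $[0,t]$. So $T_i$ is a stopping time for the filtration of $B_i$ enlarged by those paths, and $B_i$ remains a Brownian motion in this filtration.

Let

$$D_i^+(t)=B_i(t)-\min_{[0,t]}B_i,\qquad D_i^-(t)=\max_{[0,t]}B_i-B_i(t).$$

These are reflected Brownian motions, and $D_i^\pm(t)^2-t$ are martingales. Optional stopping and Fatou's lemma give $\mathbb ED_i^\pm(T_i)^2\le\mathbb ET_i$.

For $y\in\mathbb R$, let $R_i(y)$ be the length of the interval visited by $B_i$ up to its first visit to $y$. If $y\ge0$, that interval has right endpoint $y$. Hence $B_i(t)=y\ge0$ implies $R_i(y)\le D_i^+(t)$. Likewise, $B_i(t)=y\le0$ implies $R_i(y)\le D_i^-(t)$. It follows that $\mathbb ER_i(Y_i-x_i)^2\le2\,\mathbb ET_i$.

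Put $c(y)=\frac12\sum_iR_i(y_i)^2$ for $y\in\mathbb R^n$. We have shown that $\mathbb E\,c(Y-x)\le\mathbb E|Y-x|^2$ for every rounding. Consequently

$$U(x)\ge\mathbb E\min\Big\{A,\ \min_{p\in P}c(p-x)\Big\}. \tag{2.5}$$

*The volume count.* Fix the paths, which are almost surely continuous and visit every real number. The set $\{y:R_i(y)\le r\}$ is the interval visited by $B_i$ when its length first reaches $r$, so it has measure $r$. Thus $y\mapsto(R_1(y_1),\dots,R_n(y_n))$ carries Lebesgue measure on $\mathbb R^n$ to Lebesgue measure on $[0,\infty)^n$. With $\omega_n$ the volume of the unit ball,

$$\operatorname{vol}\{c\le t\}=2^{-n}\omega_n(2t)^{n/2}=\omega_n(t/2)^{n/2}.$$

Choose $A$ so that $|P|\,\omega_n(A/2)^{n/2}=1$. By (2.4), (2.5), Fubini's theorem and a union bound over $P$,

$$g(P)\ge\int_0^A\big(1-(t/A)^{n/2}\big)\,dt=\frac{nA}{n+2}.$$

Stirling's inequality gives $\omega_n^{-1}\ge\sqrt{\pi n}\,(n/2\pi e)^{n/2}$. Therefore

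$$|P|\ge\frac{\sqrt{\pi n}}{(1+2/n)^{n/2}}\ 2^{n/2}\rho(g(P)).$$

The fraction exceeds $1$. This is checked directly for $n=1,2$, and follows from $\sqrt{3\pi}>e$ for $n\ge3$. Hence $\beta\ge\sqrt2$. □

A single good set produces good sets in all large dimensions.

**Lemma 2.3.** *For every $\gamma>\beta$ there are $n_0$ and $\tau>0$ with the following property. If $n\ge n_0$, $T\subset\mathbb R^n$ is a cube of side $\ell$, and $0<t\le\tau n\ell^2$, then some set $P(T,t)\subset T$ has gap at most $t$ and*

$$|P(T,t)|\le\gamma^n\rho(t)\operatorname{vol}T.$$

*Proof.* By scaling, take $T=H$. Choose $Q\subset[0,1]^k$ with $|Q|^{1/k}\sqrt{2\pi e\,g(Q)/k}<\gamma$. Divide $[0,1]^k$ into $M^k$ equal cubes and put a scaled copy of $Q$ in each. The union $Q_M$ has gap at most $g(Q)/M^2$.

Write $n=jk+r$ with $0\le r<k$, and let $P=(Q_M)^j\times\{0,\frac1M,\dots,1\}^r$. Then

$$g(P)\le\frac{n\,g(Q)/k+k}{M^2},\qquad|P|\le2^k|Q|^{n/k}M^n.$$

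For $M=\big\lceil\sqrt{(n\,g(Q)/k+k)/t}\,\big\rceil$ the gap is at most $t$, and

$$\Big(\frac{|P|}{\rho(t)}\Big)^{1/n}\le2^{k/n}|Q|^{1/k}\sqrt{2\pi e}\,\Big(\sqrt{\frac{g(Q)}k+\frac kn}+\sqrt{\frac tn}\Big).$$

The right side is less than $\gamma$ when $n$ is large and $t/n$ is small. □

**Theorem 2.4.** *i) For all $n$ and $\varepsilon$, every method makes at least $\beta^nJ_0$ evaluations on the function $f\equiv0$.*

*Now let $\delta>0$. If $n$ is sufficiently large and $\varepsilon/n$ sufficiently small, in terms of $\delta$, then:*

*ii) Some method makes at most $(\beta+\delta)^nJ_0$ evaluations on every $f\in\mathcal F_2(H)$.*

*iii) There is a probability distribution on $H$ that gives mass at least $(1+\delta)^{-n}J_0^{-1}$ to the set $\{f\le f^*+\varepsilon\}$, for every $f\in\mathcal F_2(H)$.*

*Proof.* i) Let $P$ be the set evaluated on $f\equiv0$. The method runs identically on every $\psi\in\mathcal F_2(H)$ vanishing on $P$, so $\min\psi\ge-\varepsilon$. Hence $g(P)\le\varepsilon$, and (2.2) applies.

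ii) Return the best point of $P(H,\varepsilon)$ from Lemma 2.3.

iii) Fix $\theta\in(0,1)$, put $\sigma^2=\varepsilon/((1+\theta)n)$, and let $s^*$ minimize $f$. Let $Y_i$ be the position at time $\sigma^2$ of $s_i^*+B_i$, stopped on reaching $0$ or $1$. The $Y_i$ are independent, with means $s_i^*$ and variances at most $\sigma^2$. Jensen's inequality in each variable gives $\mathbb Ef(Y)\le f^*+n\sigma^2$. By Markov's inequality, the set $S=\{f\le f^*+\varepsilon\}$ satisfies

$$\mathbb P(Y\in S)\ge\theta/(1+\theta)\ge\theta/2.$$

Let $\nu$ be the measure on $[0,1]$ with density $(2\pi e\sigma^2)^{-1/2}$ and an atom of mass $W$ at each endpoint. Let $p_i$ be the density of $Y_i$ with respect to $\nu$. At the endpoints $p_i\le1/W$. In the interior, comparison with the unstopped motion gives $p_i(y)\le\sqrt e\,\exp(-(y-s_i^*)^2/2\sigma^2)$. With the standard normal variables $Z_i=B_i(\sigma^2)/\sigma$, we therefore have

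$$\ln p_i(Y_i)\le\max\Big\{\frac{1-Z_i^2}2,\ -\ln W\Big\}.$$

The variables on the right are independent and identically distributed, and their mean tends to $0$ as $W\to\infty$. Fix $W=W(\theta)$ so that the mean is less than $\theta$. By the law of large numbers, $\mathbb P(\prod_ip_i(Y_i)>e^{\theta n})\le\theta/4$ for $n\ge n_0(\theta)$. Consequently

$$\nu^{\otimes n}(S)\ge\frac\theta4\,e^{-\theta n}.$$

The total mass of $\nu^{\otimes n}$ is $(2W+\sqrt{1+\theta}\,J_0^{1/n})^n$, which is at most $(1+\theta)^nJ_0$ when $\varepsilon/n$ is small. Normalize $\nu^{\otimes n}$, and take $\theta$ with $(1+\theta)e^\theta<1+\delta$. □

The next theorem applies to one function at a time, even if the method was designed for that function.

**Theorem 2.5.** *i) For every $\delta\in(0,1)$ there are $\eta>0$ and $n_0$ such that, for $n\ge n_0$ and all $\varepsilon>0$, every method makes at least $(\beta-\delta)^nJ(f,\varepsilon)$ evaluations on every $\eta$-regular function $f$.*

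*ii) Let $0<\eta<\frac13$ and $\mu=\sqrt{1-\eta}-\sqrt{2\eta}$. For all $n$ and $\varepsilon$, every vertex method makes at least $(\mu\sqrt{\pi e/2})^nJ(f,\varepsilon)$ evaluations on every $\eta$-regular function $f$.*

*Proof.* In both parts $f\in\mathcal F_{2\eta}(H)$. Also, $\sqrt\Delta$ is Lipschitz with constant $\sqrt{2\eta}$, because $u\mapsto\sqrt{u^2+\varepsilon}$ is $1$-Lipschitz.

i) Fix $\theta\in(0,\frac1{10}]$ and put $\eta=\theta^3/4$. Let $P$ be the set evaluated on $f$. If $\psi\in\mathcal F_2(H)$ vanishes on $P$, then $f+(1-\eta)\psi\in\mathcal F_2(H)$ produces the same run. The value at the returned point is at least $f^*$, so correctness gives

$$-\psi(x)\le\frac{\Delta(x)}{1-\eta}\qquad\text{for all }x\in H. \tag{2.6}$$

*Localization.* For $t>0$ let

$$E_t=\Big\{x\in H:\frac t{1+\theta}<\Delta(x)\le t\Big\},\qquad P_t=\Big\{p\in P:\operatorname{dist}(p,E_t)\le\sqrt{2t/\theta}\Big\}.$$

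We claim that

$$\psi\in\mathcal F_2(H),\quad\psi\ge-2t,\quad\psi|_{P_t}=0\qquad\Longrightarrow\qquad\psi\ge-(1+2\theta)t\ \text{ on }E_t. \tag{2.7}$$

Indeed, for $x\in E_t$ the function

$$s\mapsto\min\Big\{0,\ \frac{\psi(s)+\theta|s-x|^2}{1+\theta}\Big\}$$

belongs to $\mathcal F_2(H)$. It vanishes on $P_t$, and also on $P\setminus P_t$, where $\theta|s-x|^2>2t$. Applying (2.6) to it gives $-\psi(x)\le(1+\theta)t/(1-\eta)\le(1+2\theta)t$.

*From $P_t$ to a set of small gap.* Suppose $w=\operatorname{vol}E_t>0$. Put $h=\sqrt{4\theta t/n}$, and let $T=[0,L]^n$ with $L$ a large multiple of $h$. The grid $\Gamma=h\mathbb Z^n\cap T$ has gap at most $\theta t$.

Choose $\lceil n^2L^n/w\rceil$ vectors $u$ independently and uniformly in $[0,L-1]^n$. Each translate $H+u$ lies in $T$. A point of $\Gamma\cap[1,L-1]^n$ belongs to a given $E_t+u$ with probability at least $w/L^n$, so it belongs to none with probability at most $e^{-n^2}$. The other points of $\Gamma$ number $o(L^n)$ as $L\to\infty$.

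Let $Q$ consist of all the sets $P_t+u$, together with the points of $\Gamma$ that lie in no $E_t+u$. For some choice of the vectors,

$$|Q|\le L^n\Big(\frac{n^2|P_t|}w+e^{-n^2}h^{-n}+o(1)\Big). \tag{2.8}$$

We show that $g(Q)\le(1+3\theta)t$. Otherwise some $\phi\in\mathcal F_2(T)$ vanishes on $Q$ and has $\min\phi<-(1+3\theta)t$. After multiplication by a number in $(0,1]$, we may assume in addition that $\phi\ge-2t$. Some $z\in\Gamma$ then has $\phi(z)<-(1+2\theta)t$. This point is not in $Q$, so $z\in E_t+u$ for one of the chosen $u$. The function $\psi(s)=\phi(s+u)$ contradicts (2.7).

Now compare (2.8) with (2.2) and let $L\to\infty$. We get

$$\frac{n^2|P_t|}w+e^{-n^2}h^{-n}\ge\beta^n(1+3\theta)^{-n/2}\rho(t).$$

Since $h^{-n}=(\pi e/2\theta)^{n/2}\rho(t)$, the second term on the left is at most half of the right side for $n\ge n_0(\theta)$. On $E_t$ we have $\rho(\Delta)\le(1+\theta)^{n/2}\rho(t)$. As $(1+\theta)(1+3\theta)\le(1+2\theta)^2$, it follows that

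$$|P_t|\ge\frac1{2n^2}\Big(\frac\beta{1+2\theta}\Big)^n\int_{E_t}\rho(\Delta). \tag{2.9}$$

This also holds trivially if $w=0$.

*Summation.* The sets $E_t$ with $t=(1+\theta)^j$, $j\in\mathbb Z$, partition $H$. Over a distance $\sqrt{2t/\theta}$, the function $\sqrt\Delta$ changes by at most $\theta\sqrt t$. Hence $p\in P_t$ implies $t/2\le\Delta(p)\le2t$, and each $p$ belongs to at most $N_\theta=1+\ln4/\ln(1+\theta)$ of these sets $P_t$. Summing (2.9) gives

$$|P|\ge\frac1{2n^2N_\theta}\Big(\frac\beta{1+2\theta}\Big)^nJ(f,\varepsilon).$$

Take $\theta$ with $\beta/(1+2\theta)>\beta-\delta$, and then $n_0$ large.

ii) Let $T$ be a box of the final partition, with centre $x$ and half-diagonal $r$. Applying (2.1) to $f/\eta$ in each variable gives $L_Tf(x)\le f(x)+\eta r^2$. Thus

$$f^*-\varepsilon\le\varphi_T(x)\le f(x)-(1-\eta)r^2.$$

So $\Delta(x)\ge(1-\eta)r^2$, and $\sqrt\Delta\ge\mu r$ throughout $T$. The arithmetic-geometric mean inequality gives $\operatorname{vol}T\le(4r^2/n)^{n/2}$. Therefore

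$$\int_T\rho(\Delta)\le\big(\mu\sqrt{\pi e/2}\big)^{-n}.$$

The partition must have at least $(\mu\sqrt{\pi e/2})^nJ(f,\varepsilon)$ boxes. Their lowest vertices are distinct, and all of them have been evaluated. □

**Notes and Comments**

1. For $C^2$ functions $f$, Theorems 2.4 i) and 2.5 i) remain true if the method also receives derivatives and need only be correct on the $C^2$ members of $\mathcal F_2(H)$. To see this, replace $\psi$ in the proof of (2.6) by $\psi_a=\min\{0,\psi+a\}$ with $a>0$, which vanishes near $P$. Then pass to $\int\psi_a((1-b)s+by)\chi(y)\,dy$, where $\chi$ is a smooth probability density supported inside $H$. For small $b>0$ this function is smooth, lies in $\mathcal F_2(H)$ and vanishes near $P$. Let $b\to0$ and then $a\to0$.

2. Theorem 2.5 needs some margin between $K$ and the curvature of $f$. For $f(s)=|s-s^*|^2$ with $s^*\in H$ we have $\varphi_H=f$. Then $2^n+1$ evaluations suffice for every $\varepsilon$, although $J(f,\varepsilon)\to\infty$ as $\varepsilon\to0$.

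3. The lower bounds for arbitrary methods concern the diagonal, one-sided hypothesis. If the whole Hessian is $\preceq2I$, every point within distance $\sqrt\varepsilon$ of an interior minimizer is $\varepsilon$-optimal. The coverings of [16] achieve this distance with $J_0$ points per unit volume, up to a polynomial factor in $n$. Apart from boundary effects, $\beta^n$ is thus also the price of having no information on mixed derivatives.

## 3. A Branch and Bound Algorithm and its Complexity

Fix $\gamma>\beta$, and take $n_0$, $\tau$ and the sets $P(T,t)$ from Lemma 2.3. For $\gamma=1.488$ these sets come from the covering codes of Theorem 2.2. For $\gamma$ close to $\beta$ they come from one fixed finite set $Q$, which exists by the definition of $\beta$ but which we do not exhibit. Assume $n\ge n_0$ and $\varepsilon\le\tau n$.

**Algorithm CBB:**

- **Initialization:** Put $q=1+1/n$, and let $m$ be the largest integer with $\varepsilon q^m\le\tau n$. For $k=0,\dots,m$ put $t_k=\varepsilon q^{m-k}$, and let $\ell_k$ be the smallest of the numbers $1,\frac12,\frac14,\dots$ with $t_k\le\tau n\ell_k^2$. Start with the list $\mathcal M=\{H\}$ and $k=0$.

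- **Iteration k**

  k1. Replace each cube of $\mathcal M$ by its dyadic subcubes of side $\ell_k$.

  k2. For each $T\in\mathcal M$, evaluate $f$ on $P(T,t_k)$ and put $LB(T)=\min_{P(T,t_k)}f-t_k$.

  k3. Let $UB_k$ be the least value found so far, attained at $s^k$.

  k4. Delete from $\mathcal M$ every cube with $LB(T)\ge UB_k-\varepsilon$.

  k5. Return $s^k$ if no cube remains. Otherwise pass to iteration $k+1$.

**Theorem 3.1.** *Let $\gamma>\beta$, $n\ge n_0$ and $\varepsilon\le\tau n$.*

*i) For every $f\in\mathcal F_2(H)$, Algorithm CBB stops by iteration $m$ and returns an $\varepsilon$-optimal point.*

*ii) If $f$ is $\eta$-regular with $0<\eta\le\frac12$, it makes at most $5(\gamma\lambda)^nJ(f,\varepsilon)$ evaluations, where*

$$\lambda=\sqrt{1+2\eta}+\sqrt{8\eta/\tau}.$$

*Proof.* i) The gap of $P(T,t_k)$ is at most $t_k$, so $LB(T)\le\min_Tf$. Since $t_m=\varepsilon$, no cube survives iteration $m$. At termination the deleted cubes cover $H$, and on each of them $f$ is at least the final upper bound minus $\varepsilon$.

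ii) We first show that

$$UB_k\le f^*+2\eta t_k. \tag{3.1}$$

Fix a minimizer $s^*$. If a cube $T$ treated at iteration $k$ contains $s^*$, then $\min_{P(T,t_k)}f\le f^*+\eta t_k$, because $f/\eta\in\mathcal F_2(H)$. This gives (3.1).

Otherwise a cube $T$ containing $s^*$ was deleted at some iteration $j<k$. At that iteration,

$$f^*-\varepsilon\le LB(T)\le f^*-(1-\eta)t_j.$$

Hence $t_j\le2\varepsilon\le2t_k$, and $UB_k\le UB_j\le f^*+\eta t_j$ gives (3.1) again.

Next we show that every cube treated at iteration $k$ lies in

$$S_k=\{s\in H:\Delta(s)\le\lambda^2q\,t_k\}.$$

For $k=0$, the inequalities $\varepsilon\le t_0$ and $\tau n<qt_0$ give $\sqrt\Delta\le\sqrt\varepsilon+\sqrt{2\eta n}\le\lambda\sqrt{qt_0}$ on $H$. By (3.1), a cube that survives iteration $k$ contains a point with $\Delta<(1+2\eta)t_k$. Its diameter is $\sqrt n\,\ell_k\le2\sqrt{t_k/\tau}$, by the minimality of $\ell_k$. The Lipschitz bound on $\sqrt\Delta$ then gives $\Delta\le\lambda^2t_k=\lambda^2q\,t_{k+1}$ on the whole cube, as required.

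The cubes of one iteration have disjoint interiors. By Lemma 2.3, the number of evaluations is at most

$$\gamma^n\sum_{k=0}^m\rho(t_k)\operatorname{vol}S_k=\gamma^n\int_H\ \sum_{k:\ t_k\ge\Delta(s)/(\lambda^2q)}\rho(t_k)\,ds\ \le\ \gamma^n\,\frac{\lambda^nq^{n/2}}{1-q^{-n/2}}\,J(f,\varepsilon).$$

Since $\sqrt2\le q^{n/2}\le\sqrt e$, we have $q^{n/2}/(1-q^{-n/2})<5$. □

Take $\gamma=\beta+\delta/2$. As $\lambda\to1$ when $\eta\to0$, the bound in ii) is at most $(\beta+\delta)^nJ(f,\varepsilon)$ for small $\eta$ and large $n$. This matches Theorem 2.5 i) and completes the proof of the statements in the introduction.

## 4. Numerical Examples

The figures below are computed from the proved bounds.

**Example 1.** The saving over vertex methods is already present in dimension three. Take $K=2$ and a single code $C$ of covering radius $r$ in (2.3). At most $(M+2)^n|C|$ evaluations then give the accuracy $\varepsilon=(n+4r)/(16M^2)$ for all $f\in\mathcal F_2(H)$. By Theorem 2.5 ii) with $\eta\to0$, a vertex method needs at least $(n/4\varepsilon)^{n/2}$ evaluations on $f\equiv0$. As $M\to\infty$, the ratio of these two numbers tends to

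$$|C|\,2^{-n}(1+4r/n)^{n/2}.$$

For the classical perfect codes [3] this gives the following values.

| Code | $n$ | Number of words | $r$ | Limiting ratio |
|---|---|---|---|---|
| Repetition | 3 | $2$ | 1 | 0.891 |
| Hamming | 7 | $2^4$ | 1 | 0.608 |
| Hamming | 15 | $2^{11}$ | 1 | 0.368 |
| Golay | 23 | $2^{12}$ | 3 | 0.061 |

**Example 2.** Let $f(s)=\frac12(s-s^*)^TA(s-s^*)$, with $s^*$ interior to $H$ and $0\prec A\preceq\eta KI$. This is the standard model for the cluster problem [4], and $f$ is $\eta$-regular. Put $\kappa=K/(\det A)^{1/n}$. A linear change of variables and polar coordinates give, as $\varepsilon\to0$,

$$J(f,\varepsilon)\sim c_n\,\kappa^{n/2}\ln\frac1\varepsilon,\qquad c_n=\frac n2\,\omega_n\Big(\frac n{2\pi e}\Big)^{n/2},$$

where $c_n^{1/n}\to1$. For large $n$ and small $\eta$, the optimal number of evaluations per digit of accuracy is therefore $((\beta^2+o(1))\kappa)^{n/2}$, with $2\le\beta^2<2.22$. Every vertex method needs at least $(4.26\,\kappa)^{n/2}$.

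## 5. Conclusion

Under an upper bound on the diagonal of the Hessian, one constant $\beta$ determines the cost of guaranteed global minimization up to a factor $(1+o(1))^n$, for large $n$ and small $\varepsilon/(nK)$. This holds in the worst case, and also on each $\eta$-regular function as $\eta\to0$. In that regime covering codes save an exponential factor over every vertex method with fixed $K$, while every deterministic method remains exponentially behind random search in the worst case. We have not determined $\beta$ exactly: our bounds $\sqrt2\le\beta<1.488$ differ by about five percent.
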